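# Leader-Following Consensus without Communication for a Class of Unknown Analytic Leaders over Jointly Connected Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the leader-following consensus problem when the followers have no model of the leader and cannot exchange messages. Each follower is an unknown higher-order nonlinear system with positive input gain. It measures only its own state and one normalized weighted sum of the output differences to its neighbors. The leader's output and the disturbances on the followers' outputs are unknown signals, assumed to be analytic with a uniform radius and of at most polynomial growth. The network switches among finitely many digraphs and is jointly connected. We first construct a distributed observer that averages predicted trajectories instead of states and parameters. Combining it with a funnel controller gives one control law that achieves global exponential consensus for all such systems when the measurements are exact. For bounded signals, a second tuning gives a steady-state error that vanishes with the known bound on the noise in the relative measurement. For networks with a dwell time, joint connectivity is necessary for this property, even if the followers may communicate. The law has a function-valued state and growing gains, so these are solvability results rather than efficient algorithms.

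## I. Introduction

In the leader-following consensus problem, a group of followers must reproduce the motion of a leader that only some of them can observe. When the network is merely jointly connected [1], [2], a follower may be cut off from the leader again and again. Feedback cannot tell it where the leader is during such a period, so it has to predict. Existing designs obtain the prediction from a model of the leader. Unless every follower knows that model, they also use a communication channel to relay estimates.

The prior knowledge of the model has been reduced step by step. The distributed observer of [3] gives the system matrix of a linear leader to every follower. The adaptive distributed observer of [4] gives it only to the neighbors of the leader. Liu and Huang [5] proved the exponential convergence of that observer over jointly connected directed networks and applied it to higher-order uncertain nonlinear followers. For undirected switching networks, an output-based design is given in [6], and a known leader with limited exponential instability is treated in [7].

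Leaders with unknown parameters were studied over static networks in [8]–[10], and linear ones over jointly connected networks in [11]. These works assume a known parametric form of the leader, and the agents transmit variables of their observers. Distributed differentiators such as [12] replace the model by a bound on a derivative of the leader's output, but such a bound does not determine the motion during a disconnection.

In this paper, we show that, for a large class of leaders, neither a model nor a communication channel is needed. Our result has four features.

First, the leader's output is only assumed to be analytic with a uniform radius and of at most polynomial growth, with unknown constants. This covers every linear leader without exponentially unstable modes and every bounded trajectory of an analytic nonlinear system, including chaotic ones. No follower knows the leader's order or whether it is linear.

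Second, a follower receives from the network a single scalar, the weighted sum of its relative outputs. It does not know its neighbors, the switching instants, or whether the leader contributes to the sum. The network may be directed and needs no dwell time, provided that it is jointly connected and takes finitely many values.

Third, the followers' dynamics are unknown apart from their order and the sign of the input gain, and their outputs may carry unmeasured disturbances from the same class as the leader. For known minimum-phase linear followers without exponentially unstable modes, even the measurement of their own states can be dropped.

Finally, the convergence is global and exponential for exact measurements. For bounded signals, a second tuning is robust to noise in the relative measurement. Among networks with a dwell time, such robust tracking is possible if and only if the network is jointly connected. In this setting, joint connectivity is therefore the weakest possible condition, as suggested in [5].

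The closest earlier works are [5] and [11], where estimates of the leader's state and parameters are averaged through communication. These estimates cannot be read from a sum of outputs, and an average of trajectories of two different exosystems is in general not a trajectory of an exosystem of the same order. We average entire predicted trajectories instead, in a linear space in which a signal is determined by its values on any set of positive measure. Two new steps make this possible. We show that the average of the neighbors' newest predictions can be recovered from their summed motion while they are still changing from one prediction to the next. We also show that the network itself keeps these ill-posed recoveries bounded, despite its directed cycles.

The other ingredients are known. Averaging along the solutions of a known linear model underlies [3] and [13], and asynchronous averaging goes back to [14]. Our recovery step is a Tikhonov regularization [15] of a switched regression [16]. The local controller is a funnel controller [17] whose funnel shrinks to zero, as in [18].

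Section II states the problems and assumptions. Section III constructs the observer, and Section IV proves the main result and its converse. Section V gives an example, and Section VI concludes.

**Notation.** $g^{(n)}$ is the $n$th derivative of $g$, and $|I|$ is the length of an interval $I$. A smooth function is *flat* at a point if it vanishes there together with all its derivatives. An edge $(j,i)$ of a digraph points from node $j$ to node $i$. A digraph is *rooted* if every node can be reached from node $0$ by a directed path.

## II. Problem Formulation

For $i=1,\dots,N$, follower $i$ is described by

$$
\begin{aligned}
\dot x_{li}&=x_{(l+1)i},\quad l=1,\dots,r_i-1,\\
\dot x_{r_ii}&=f_i(x_i,t)+b_i(x_i,t)u_i,\\
y_i&=x_{1i}+\omega_i(t),
\end{aligned}\tag{1}
$$

with state $x_i=(x_{1i},\dots,x_{r_ii})$, scalar input $u_i$, and an unmeasured output disturbance $\omega_i$. The unknown functions $f_i$ and $b_i$ are measurable in $t$ and locally Lipschitz in $x_i$, uniformly in $t$. For every compact set $Q$, both are bounded on $Q\times[0,\infty)$, and $b_i$ has a positive lower bound there. The followers of [5], with regressors bounded in $t$, are the case where $b_i=1$, $\omega_i=0$, and $f_i$ is a linearly parameterized function plus a bounded disturbance.

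The leader is node $0$, and we refer only to its output $y_0(t)$. The network is a digraph $\bar{\mathcal G}_{\sigma(t)}$ on $\{0,\dots,N\}$, where $\sigma:[0,\infty)\to\{1,\dots,n_0\}$ is measurable. Its weights $\bar a_{ij}(t)\ge0$ depend only on $\sigma(t)$, are positive exactly on the edges $(j,i)$, and satisfy $\bar a_{ii}=0$. Follower $i$ measures $x_i$ exactly, and it measures

$$
z_i(t)=\sum_{j=0}^N\bar a_{ij}(t)\big(y_j(t)-y_i(t)\big)+n_i(t),\tag{2}
$$

where the noise $n_i$ is measurable and $|n_i(t)|\le\delta$ for a known $\delta\ge0$. Throughout, we assume

$$
\sum_{j=0}^N\bar a_{ij}(t)\le1.\tag{3}
$$

A follower achieves (3) by dividing its measurement by an upper bound on its own total weight.

A control law is *communication-free* if $u_i(t)$ depends only on $t$ and on the histories of $x_i$ and $z_i$ up to time $t$. The tracking error is

$$
E(t)=\max_{1\le i\le N}\ \max_{0\le n<r_i}\big|y_i^{(n)}(t)-y_0^{(n)}(t)\big|.
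$$

When $\omega_i=0$ and all orders agree, $E(t)\to0$ is the state consensus of [5]. For $C\ge1$ and $q\ge0$, let $\mathcal S(C,q)$ be the set of smooth functions $g$ on $[0,\infty)$ with

$$
|g^{(n)}(t)|\le C^{n+1}\,n!\,(1+t)^q\qquad\text{for all }n\ge0,\ t\ge0.
$$

**Problem 2.1.** For $\delta=0$, find a communication-free law such that, from all initial states, the closed-loop solution exists on $[0,\infty)$ and $E(t)\to0$ exponentially.

**Problem 2.2.** Find communication-free laws, one for each $\delta\ge0$, with the following property. Fix any $C$ and any initial states. For all $y_0,\omega_1,\dots,\omega_N\in\mathcal S(C,0)$ and all noises bounded by $\delta$, the solution exists on $[0,\infty)$ with bounded $x_i$ and $u_i$. Moreover, the supremum $\gamma(\delta)$ of $\limsup_{t\to\infty}E(t)$ over these signals and noises satisfies

$$
\lim_{\delta\to0}\gamma(\delta)=\gamma(0)=0.
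$$

We use the following two assumptions.

**Assumption 2.1.** $y_0,\omega_1,\dots,\omega_N\in\mathcal S(C,q)$ for some unknown $C$ and $q$.

**Remark 2.1.** Every linear output of $\dot v=Sv$ belongs to some $\mathcal S(C,q)$ if $S$ has no eigenvalue with positive real part. Next, consider a bounded solution of an autonomous system on $\mathbb R^d$ with real-analytic vector field and output map. By Cauchy's existence theorem and compactness, the output extends holomorphically, with a uniform bound, to discs of a fixed radius around all $t\ge0$. By Cauchy's estimates, it belongs to some $\mathcal S(C,0)$.

**Assumption 2.2.** There are unknown $T,\tau>0$ such that, for every $t\ge0$, the edges that are present for a total time of at least $\tau$ during $[t,t+T]$ form a rooted digraph.

**Remark 2.2.** Suppose that $\sigma$ is piecewise constant with dwell time $\tau_0$. An edge present at some instant of $[t+\tau_0,t+\tau_0+T]$ is then present for at least $\tau_0$ during $[t,t+T+2\tau_0]$. Hence Assumption 2.2 holds if and only if, for some $T$, the union graph over every interval of length $T$ is rooted. This is the jointly connected condition of [5].

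## III. Model-Free Distributed Observer

We first introduce the space in which predictions are stored. Let $M_0=1$ and $M_n=\prod_{j=1}^n j\ln(j+2)$. Let the weight $\rho$ be either $\rho(t)=1$ or $\rho(t)=e^{\sqrt t}$. In both cases, $\rho\ge1$ and $\rho(a+t)\le\rho(a)\rho(t)$. Let $X$ be the space of smooth functions on $[0,\infty)$ with

$$
\|g\|:=\sup_{n\ge0,\ t\ge0}\frac{|g^{(n)}(t)|}{M_n\,\rho(t)}<\infty.
$$

For every $C$, the sequence $C^nn!/M_n$ is bounded. Thus $\mathcal S(C,0)$ is bounded in $X$ when $\rho=1$, and $\mathcal S(C,q)$ is bounded in $X$ when $\rho(t)=e^{\sqrt t}$.

The ratios $M_n/M_{n-1}$ increase, and $\sum_nM_{n-1}/M_n=\infty$. The Denjoy–Carleman theorem [19, Theorem 1.3.8] therefore gives the following fact.

**(DC)** Let $F$ be smooth on an open interval. Suppose that on each compact subinterval there is a $K$ with $|F^{(n)}|\le K^{n+1}M_n$ for all $n$. If $F$ is flat at one point, then $F$ vanishes on the whole interval.

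Since $j!\,M_{n-j}\le M_n$, Leibniz's rule shows that (DC) applies to any finite sum of products of a real-analytic function and an element of $X$.

Define a smooth step $\chi$ by $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and

$$
\chi(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}},\qquad0<t<1.
$$

It is real-analytic on $(0,1)$. A *cross-fade* $F$ with $L$ fades is specified by coefficients $\phi_0,\dots,\phi_L\in X$, start times $\alpha_l\in\mathbb R$ and durations $h_l>0$. Its *value* and its *target* at time $t\ge0$ are

$$
F(t)=\phi_0(t)+\sum_{l=1}^L\chi\Big(\frac{t-\alpha_l}{h_l}\Big)\phi_l(t),\qquad
F_{[t]}=\phi_0+\sum_{l:\,\alpha_l\le t}\phi_l.\tag{4}
$$

The value is a number. The target is an element of $X$: it is the signal that $F$ would settle on if no further fade started after $t$.

**Lemma 3.1.** For every cross-fade $F$, we have $F_{[t]}=0$ for all but countably many $t\ge0$ with $F(t)=0$.

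*Proof:* There are at most countably many isolated zeros. It thus suffices to consider a non-isolated zero $c_0>0$ that differs from all $\alpha_l$ and $\alpha_l+h_l$. By Taylor's formula, $F$ is flat at $c_0$.

Delete all fades with $\alpha_l>c_0$. This changes neither $F$ near $c_0$ nor $F_{[c_0]}$. Let $a<c_0$ be the maximum of $0$ and the remaining start times. Let $c_1<\dots<c_p$ be the distinct remaining end times $\alpha_l+h_l$ that exceed $c_0$, and put $c_{p+1}=\infty$.

For $0\le j\le p$, let $F_j$ be obtained from $F$ by replacing $\chi$ with the constant $1$ in every fade with $\alpha_l+h_l\le c_j$. The factors $\chi$ left in $F_j$ are real-analytic on $(a,c_{j+1})$, so (DC) applies to $F_j$ on that interval.

Since $F_0=F$ near $c_0$, the function $F_0$ is flat at $c_0$. Suppose that $F_j$ is flat at $c_j$. By (DC), it vanishes on $(a,c_{j+1})$. If $j<p$, it is then flat at $c_{j+1}$. The difference $F_{j+1}-F_j$ is also flat at $c_{j+1}$, because $1-\chi$ is flat at $1$. Hence $F_{j+1}$ is flat at $c_{j+1}$.

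By induction, $F_p=F_{[c_0]}$ is flat at $c_p$. It belongs to $X$, so it is zero by (DC). $\square$

Next, we allow switching among cross-fades. Let $I$ be a bounded interval with left endpoint $a\ge0$, and let $m$ be a positive integer. A *description* $G$ of *size* $m$ on $I$ consists of:

- at most $m$ cross-fades $F^p$, each with at most $m$ fades and with $\|\phi_l\|\le m$, $|\alpha_l-a|\le m$ and $1/m\le h_l\le m$;
- a measurable label $\pi(t)$ that selects one of them at each $t\in I$.

Its *value* and its *forecast* are

$$
G(t)=F^{\pi(t)}(t),\qquad \hat G=\frac1{|I|}\int_IF^{\pi(t)}_{[t]}\,dt\in X.\tag{5}
$$

The integral is a finite convex combination of elements of $X$. The next lemma shows that the values determine the forecast in a stable way.

**Lemma 3.2.** For every positive integer $m$, there is a $\beta_m>0$, depending only on $m$ and $\rho$, with the following property. Let $1/m\le|I|\le m$, and let $G,G'$ be descriptions on $I$ of size at most $m/\rho(a)$. If

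$$
\frac1{|I|}\int_I|G(t)-G'(t)|\,dt\le\beta_m,
$$

then $|(\hat G-\hat G')^{(n)}(t)|\le e^{-m}$ for all $n\le m$ and $t\in[a,a+m]$.

*Proof:* Since $\|\phi(a+\cdot)\|\le\rho(a)\|\phi\|$, a time shift reduces the statement to $a=0$ and descriptions of size $m$. Write

$$
|\phi|_m=\max_{n\le m,\ 0\le t\le m}|\phi^{(n)}(t)|.
$$

Let $\mathcal F$ be the set of cross-fades with $2m$ fades and with $\|\phi_l\|\le2m$, $|\alpha_l|\le m$ and $1/m\le h_l\le m$. We claim that for each $\varepsilon>0$ there is a $\beta>0$ such that, for all $F\in\mathcal F$ and all measurable $Z\subset[0,m]$,

$$
\int_Z|F(t)|\,dt\le\beta\quad\Longrightarrow\quad\int_Z|F_{[t]}|_m\,dt\le\varepsilon.\tag{6}
$$

Otherwise there are $F^k\in\mathcal F$ and sets $Z_k$ for which the first integral tends to zero and the second exceeds $\varepsilon$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which the start times and durations converge, and the coefficients converge locally uniformly with all derivatives. The limits define some $F\in\mathcal F$.

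Then $F^k(t)\to F(t)$ uniformly on $[0,m]$. Also, $|F^k_{[t]}-F_{[t]}|_m$ is uniformly bounded and tends to zero whenever $t$ is not a start time of $F$. Therefore

$$
\int_{Z_k}|F(t)|\,dt\to0,\qquad\liminf_{k\to\infty}\int_{Z_k}|F_{[t]}|_m\,dt\ge\varepsilon.
$$

With $B=\max_t|F_{[t]}|_m$ and any $\theta>0$, we have

$$
\int_{Z_k}|F_{[t]}|_m\,dt\le\frac B\theta\int_{Z_k}|F(t)|\,dt+\int_{\{t\in[0,m]:\,|F(t)|\le\theta\}}|F_{[t]}|_m\,dt.
$$

By Lemma 3.1 and dominated convergence, the last integral tends to zero as $\theta\to0$. Letting first $k\to\infty$ and then $\theta\to0$ gives a contradiction. This proves (6).

Take $\varepsilon=e^{-m}/m^3$ and $\beta_m=\beta/m$. Split $I$ into at most $m^2$ measurable sets on which both labels are constant. On each set, the difference of the two selected cross-fades belongs to $\mathcal F$, after adding zero fades if necessary, and its absolute value has integral at most $\beta$. Summing (6) gives $|\hat G-\hat G'|_m\le m^2\varepsilon/|I|\le e^{-m}$. $\square$

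We now define the observer. It has two tunings.

- **Tuning (E).** Here $\delta=0$ and $\rho(t)=e^{\sqrt t}$. We fix a positive $C^1$ function $\psi$ such that $e^{2t}\psi(t)$ is nonincreasing and $\psi(t)\le e^{-2t}\beta_{\lceil e^t\rceil}$. Such a function exists because $\beta_{\lceil e^t\rceil}$ has a positive lower bound on each bounded interval.
- **Tuning (R).** Here $\delta\ge0$, $\rho=1$ and $\psi(t)=e^{-2t}$.

Neither tuning depends on the followers, the leader or the network.

Follower $i$ chooses in advance its own update instants $0=t_0^i<t_1^i<\cdots$. They need not agree with those of the others. We require only that the windows $I_k^i=[t_k^i,t_{k+1}^i)$ satisfy $\underline h\le|I_k^i|\le\bar h$ for some positive constants, which are not used in the law.

On $I_k^i$, the follower holds a *plan* $g_i^k\in X$, with $g_i^{-1}=g_i^0=0$. It generates the reference

$$
\eta_i(t)=g_i^{k-1}(t)+\chi\Big(\frac{t-t_k^i}{|I_k^i|}\Big)\big(g_i^k(t)-g_i^{k-1}(t)\big),\qquad t\in I_k^i,\tag{7}
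$$

which is smooth on $[0,\infty)$. At time $t_{k+1}^i$, it assigns to each description $G$ on $I_k^i$, of any size $m$, the cost

$$
J(G)=\|\hat G\|+\sqrt m+\frac1{\psi(t_k^i)+\delta}\cdot\frac1{|I_k^i|}\int_{I_k^i}\Big|G(t)-\eta_i(t)-\tfrac12z_i(t)\Big|\,dt.\tag{8}
$$

It picks, by any fixed rule, a description $G$ with $J(G)\le\inf J+1$, and sets

$$
g_i^{k+1}=\hat G.\tag{9}
$$

To analyze (7)–(9), put $w_{ij}=\bar a_{ij}/2$ for $j\ne i$ and $w_{ii}=1-\sum_{j\ne i}w_{ij}$. By (3), $w_{ii}\ge1/2$. We need the following estimate for asynchronous averaging, which is proved in Appendix A.

**Lemma 3.3.** Under Assumption 2.2, there are $K,\lambda>0$, depending only on the network, $\underline h$ and $\bar h$, with the following property. For $1\le i\le N$, let $v_i(t)=v_i^k\ge0$ on $I_k^i$. Let $\varepsilon\ge0$, and suppose that

$$
v_i^{k+1}\le\frac1{|I_k^i|}\int_{I_k^i}\sum_{j=1}^Nw_{ij}(t)v_j(t)\,dt+\varepsilon\tag{10}
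$$

whenever $t_{k+1}^i\in(t',t'']$. Then, for $t\in[t',t'']$,

$$
v_i(t)\le Ke^{-\lambda(t-t')}\max_j\sup_{[0,t']}v_j+K\varepsilon.
$$

The following lemma is the central result of this section.

**Lemma 3.4.** Let Assumption 2.2 hold, and let all followers run (7)–(9) on $[0,\infty)$. Suppose that, for some $R>0$,

$$
y_i-y_0=\eta_i-g_i^*+\nu_i,\qquad\|g_i^*\|\le R,\qquad|\nu_i(t)|\le R\psi(t)\tag{11}
$$

for all $i$ and $t$. Then the plans are bounded in $X$, and the following hold for every $n\ge0$.

1. Under (E), $(\eta_i-g_i^*)^{(n)}(t)\to0$ exponentially.
2. Under (R), $\limsup_{t\to\infty}|(\eta_i-g_i^*)^{(n)}(t)|\le\gamma_n(\delta)$, where $\lim_{\delta\to0}\gamma_n(\delta)=\gamma_n(0)=0$. The function $\gamma_n$ depends only on $n$, $R$, the network, $\underline h$ and $\bar h$.

*Proof:* The constants below depend only on $R$, the network, $\underline h$, $\bar h$ and, where indicated, $n$. In particular, they do not depend on $\delta$. Write $g_j^{[t]}$ for the plan held by follower $j$ at time $t$.

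*Step 1: The true description.* Fix a window $I=I_k^i$. If $I$ meets the windows $I_l^j$ with $l_1\le l\le l_2$, then on $I$

$$
\eta_j(t)=g_j^{l_1-1}(t)+\sum_{l=l_1}^{l_2}\chi\Big(\frac{t-t_l^j}{|I_l^j|}\Big)\big(g_j^l(t)-g_j^{l-1}(t)\big).
$$

This is a cross-fade with at most $\bar h/\underline h+2$ fades. Its start times are within $\bar h$ of $t_k^i$, its durations lie in $[\underline h,\bar h]$, and its target at $t\in I$ is $g_j^{[t]}$. Hence

$$
G^*(t)=g_i^*(t)+\sum_{j=1}^Nw_{ij}(t)\big(\eta_j(t)-g_j^*(t)\big)
$$

is the value of a description with $n_0$ cross-fades and label $\sigma$. Its forecast is

$$
\hat G^*=g_i^*+\frac1{|I|}\int_I\sum_{j=1}^Nw_{ij}(t)\big(g_j^{[t]}-g_j^*\big)\,dt.\tag{12}
$$

If all plans adopted before $t_{k+1}^i$ have norm at most $\Gamma$, the coefficients of $G^*$ have norm at most $2R+2\Gamma$. So $G^*$ has size at most $c_1(1+\Gamma)$ for a constant $c_1$. From (2) and (11),

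$$
\eta_i+\tfrac12z_i-G^*=\sum_{j=1}^Nw_{ij}\nu_j-\nu_i+\tfrac12n_i.
$$

On $I$, the right-hand side has absolute value at most $(2R+1)(\psi(t_k^i)+\delta)$.

*Step 2: The plans are bounded.* Let $G$ be the description actually chosen on $I$. Comparing its cost with that of $G^*$ and using (12), we obtain

$$
\|g_i^{k+1}\|\le J(G)\le\frac1{|I|}\int_I\sum_{j=1}^Nw_{ij}(t)\|g_j^{[t]}\|\,dt+4R+2+\sqrt{c_1(1+\Gamma)}.\tag{13}
$$

Fix $t''$, and let $\Gamma$ be the largest norm of the finitely many plans adopted up to time $t''$. Lemma 3.3 with $v_i^k=\|g_i^k\|$ and $t'=0$ gives

$$
\Gamma\le K\Big(4R+2+\sqrt{c_1(1+\Gamma)}\Big).
$$

Thus $\Gamma\le\bar\Gamma$ for a constant $\bar\Gamma$ independent of $t''$.

By (13), the costs of all chosen descriptions are now bounded by a constant, and so is each of the three terms in (8). Consequently, there is a constant $\bar m\ge\max\{\bar h,1/\underline h\}$ such that, on every window, both $G$ and $G^*$ have size at most $\bar m$ and

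$$
\frac1{|I_k^i|}\int_{I_k^i}|G(t)-G^*(t)|\,dt\le\bar m\big(\psi(t_k^i)+\delta\big).\tag{14}
$$

*Step 3: The error recursion.* Let $\Delta_i^k=\hat G-\hat G^*$. By (9) and (12), the following identity holds in $X$:

$$
g_i^{k+1}-g_i^*=\frac1{|I_k^i|}\int_{I_k^i}\sum_{j=1}^Nw_{ij}(t')\big(g_j^{[t']}-g_j^*\big)\,dt'+\Delta_i^k.\tag{15}
$$

Fix $n$, $L\ge\bar h$ and $t\ge L$. Let $D_n(t,L)$ be the maximum of $|(\Delta_j^l)^{(n')}(t)|$ over $n'\le n$ and over all updates with $t_{l+1}^j\in(t-L,t]$.

For $n'\le n$, put $v_j^l=|(g_j^l-g_j^*)^{(n')}(t)|$, with the evaluation time $t$ held fixed. These numbers are at most $(\bar\Gamma+R)M_n\rho(t)$. By (15), they satisfy (10) on $(t-L,t]$ with $\varepsilon=D_n(t,L)$.

Each of the two plans that enter $\eta_i(t)$ is held at some time in $[t-\bar h,t]$. Lemma 3.3 therefore bounds the errors of both. Applying Leibniz's rule to (7) gives

$$
|(\eta_i-g_i^*)^{(n)}(t)|\le K_n\Big(e^{-\lambda L}\rho(t)+D_n(t,L)\Big)\tag{16}
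$$

for a constant $K_n$. Every window that enters $D_n(t,L)$ has its left endpoint $a$ in $(t-L-\bar h,t)$.

*Step 4: Tuning (E).* Take $L=t/2$. For a window with left endpoint $a$, take $m=\lceil e^a\rceil$. When $t$ is large, every window that enters $D_n(t,L)$ satisfies

$$
\bar m\rho(a)\le m,\qquad\max\{n,t\}\le m,\qquad\bar m\psi(a)\le\beta_m.
$$

Lemma 3.2 and (14) give $D_n(t,t/2)\le e^{-t}$. The right-hand side of (16) is then at most $K_n(e^{-\lambda t/2+\sqrt t}+e^{-t})$. This proves 1).

*Step 5: Tuning (R).* Let $m\ge\max\{\bar m,n,2\bar h\}$ be an integer with $\bar m\delta<\beta_m$, and take $L=m-\bar h$. For large $t$, Lemma 3.2 and (14) give $D_n(t,L)\le e^{-m}$. Hence

$$
\limsup_{t\to\infty}|(\eta_i-g_i^*)^{(n)}(t)|\le K_n\big(e^{-\lambda(m-\bar h)}+e^{-m}\big).
$$

Every large $m$ is allowed when $\delta=0$, and each fixed large $m$ is allowed when $\delta$ is small enough. For the remaining values of $\delta$, Step 2 gives a finite bound. This proves 2). $\square$

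**Remark 3.1.** Lemma 3.2 is a conditional stability estimate, useful only while the sizes of the descriptions stay bounded. In a directed cycle, the result of one extrapolation becomes the data for the next, so this is not automatic. The cost (8) is designed to make the *norms* of the plans obey the averaging inequality (13). Their coefficient in (8) is one, and the size enters sublinearly. Joint connectivity then bounds them without any prior bound on the signals.

## IV. Main Result

We complete the design with a local controller that makes $x_{1i}$ follow $\eta_i$. Let

$$
s_i=\Big(\frac d{dt}+1\Big)^{r_i-1}(x_{1i}-\eta_i)=\sum_{n=0}^{r_i-1}\binom{r_i-1}{n}\big(x_{(n+1)i}-\eta_i^{(n)}\big),
$$

which follower $i$ can compute from its state and its plans. The input is

$$
u_i=-\frac{\xi_i}{1-\xi_i^2},\qquad\xi_i=\frac{s_i}{\kappa_i\psi(t)},\qquad\kappa_i=\frac{1+|s_i(0)|}{\psi(0)}.\tag{17}
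$$

The law formed by (7)–(9) and (17) is communication-free.

**Theorem 4.1.** Consider the followers (1) with the measurements (2) and (3), on a network with finitely many graphs that satisfies Assumption 2.2.

1. Under Assumption 2.1, the law (7)–(9), (17) with tuning (E) solves Problem 2.1.
2. The same law with tuning (R) solves Problem 2.2.

*Proof:* We first show that the solution exists for all time. Between two consecutive update instants of the group, all references are already determined and smooth. Each follower then has a unique local solution in the region $|\xi_i|<1$, and $|\xi_i(0)|<1$.

Consider a bounded time interval on which the solution exists. There $s_i$ is bounded. Since $x_{1i}-\eta_i$ solves a stable linear equation with input $s_i$, the state $x_i$ is bounded as well. Thus $\dot s_i=b_iu_i+\Phi_i$, where $|\Phi_i|\le\bar\Phi$ and $b_i\ge\underline b>0$ on this interval. By (17),

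$$
\kappa_i\psi\,\dot\xi_i=-b_i\frac{\xi_i}{1-\xi_i^2}+\Phi_i-\kappa_i\dot\psi\,\xi_i.\tag{18}
$$

Hence $|\xi_i|$ decreases whenever $\underline b|\xi_i|/(1-\xi_i^2)>\bar\Phi+\kappa_i\sup|\dot\psi|$. So $\xi_i$ stays in a compact subset of $(-1,1)$, and the solution continues to the next update. Updates do not accumulate. The solution therefore exists on $[0,\infty)$, and $|s_i|\le\kappa_i\psi$.

Next, we verify (11). Put $\nu_{i,r_i-1}=s_i$ and, for $l=r_i-2,\dots,0$,

$$
\nu_{i,l}(t)=-\int_t^\infty e^{t'-t}\,\nu_{i,l+1}(t')\,dt'.
$$

These functions are used only in the analysis. Since $\psi(t')\le e^{-2(t'-t)}\psi(t)$ for $t'\ge t$, induction gives $|\nu_{i,l}|\le\kappa_i\psi$. Also, $\dot\nu_{i,l}+\nu_{i,l}=\nu_{i,l+1}$. Thus $\nu_i:=\nu_{i,0}$ satisfies

$$
\Big(\frac d{dt}+1\Big)^{r_i-1}\nu_i=s_i,\qquad|\nu_i^{(n)}|\le2^n\kappa_i\psi\quad(0\le n<r_i).\tag{19}
$$

It follows that

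$$
x_{1i}-\eta_i=\nu_i+P_i(t)e^{-t},
$$

where $P_i$ is a polynomial of degree at most $r_i-2$, and $P_i=0$ if $r_i=1$. Because $\eta_i=0$ on the first window, (19) bounds the coefficients of $P_i$ in terms of $x_i(0)$ alone. Define

$$
g_i^*=y_0-\omega_i-P_i(t)e^{-t}.
$$

Then $y_i-y_0=\eta_i-g_i^*+\nu_i$. In both parts of the theorem, (11) holds with an $R$ that depends only on $C$, $q$, the initial states and the tuning.

The conclusions on $E(t)$ now follow from Lemma 3.4 and (19). Under (R), the bound on the plans also bounds every derivative of $\eta_i$ on $[0,\infty)$, so $x_i$ is bounded. The argument following (18) then applies on all of $[0,\infty)$ and shows that $u_i$ is bounded. $\square$

Since unknown output disturbances are allowed, linear followers need not measure their own states. Consider

$$
\dot\zeta_i=A_i\zeta_i+B_iu_i+d_i(t),\qquad y_i=C_i\zeta_i,\tag{20}
$$

with scalar input and output and relative degree $r_i$.

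**Corollary 4.1.** Suppose that follower $i$ knows $(A_i,B_i,C_i)$, that $A_i$ has no eigenvalue with positive real part, and that the zero dynamics are asymptotically stable. Let $y_0$ and all components of the $d_i$ belong to some unknown $\mathcal S(C,q)$. Let $\delta=0$, and let the network be as in Theorem 4.1. Then a law that measures only $z_i$ achieves $y_i-y_0\to0$ exponentially from all initial states. The states $\zeta_i$ and inputs $u_i$ grow at most polynomially.

*Proof:* Use (7)–(9) with tuning (E), together with

$$
\dot{\hat\zeta}_i=A_i\hat\zeta_i+B_iu_i,\quad\hat\zeta_i(0)=0,\qquad
u_i=\frac{\eta_i^{(r_i)}-C_iA_i^{r_i}\hat\zeta_i}{C_iA_i^{r_i-1}B_i}.
$$

Then $C_i\hat\zeta_i=\eta_i$. The difference $\tilde\zeta_i=\zeta_i-\hat\zeta_i$ solves $\dot{\tilde\zeta}_i=A_i\tilde\zeta_i+d_i$, so it grows at most polynomially. The identity

$$
\tilde\zeta_i^{(n)}=A_i^n\tilde\zeta_i+\sum_{l<n}A_i^{n-1-l}d_i^{(l)}
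$$

shows that $C_i\tilde\zeta_i\in\mathcal S(C',q')$ for some $C',q'$. Hence (11) holds with $g_i^*=y_0-C_i\tilde\zeta_i$ and $\nu_i=0$, and Lemma 3.4 gives the convergence.

The same lemma shows that each derivative of $\eta_i$ grows at most polynomially. In normal form, $\hat\zeta_i$ consists of such derivatives and the state of a Hurwitz system driven by them. This gives the last assertion. $\square$

We now show that communication does not enlarge the set of networks with a dwell time on which robust tracking is possible. Fix the followers and their initial states, and let $\omega_i=0$. The leader and the noises enter the closed loop only through the signals $\bar a_{j0}y_0+n_j$.

Call a deterministic law *admissible* if its closed-loop solution exists on $[0,\infty)$ and has the following property. Whenever no edge enters a set $U$ of followers from outside during $[a,b)$, the outputs of these followers on $[a,b)$ are determined by

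- the signals $\bar a_{j0}y_0+n_j$, $1\le j\le N$, on $[0,a)$, and
- the noises $n_j$, $j\in U$, on $[a,b)$.

This says only that information is causal and travels along edges. An admissible law may be designed for the given followers and network, and it may send unlimited noise-free messages between neighboring followers. The law of Theorem 4.1 is admissible.

**Theorem 4.2.** Let $\sigma$ have a dwell time $\tau_0$, and consider any admissible law.

1. If Assumption 2.2 fails, then for every $\delta>0$ there are a leader $y_0\in\mathcal S(2,0)$ and noises bounded by $\delta$ such that $\limsup_{t\to\infty}E(t)\ge1/2$.
2. If $\bar{\mathcal G}_{\sigma(t)}$ fails to be rooted at arbitrarily large times, then there is a smooth $y_0$, with each derivative bounded, such that $\limsup_{t\to\infty}E(t)\ge1/2$ with zero noise.

Thus, for networks with a dwell time, Problem 2.2 is solvable if and only if Assumption 2.2 holds, whether or not the followers may communicate. Moreover, analyticity cannot be replaced by smoothness.

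*Proof:* We choose successive disjoint intervals $Q_k=[a_k,b_k)$, $k\ge1$, with midpoints $\mu_k$, such that no edge enters some nonempty set $U_k$ of followers during $Q_k$. We also choose a function $\varphi$ with $\varphi(0)=1$.

In case 1), Remark 2.2 gives arbitrarily long intervals whose union graph is not rooted. No edge enters the set of unreachable nodes during such an interval. By taking second halves of long intervals, we can arrange that $|Q_k|\ge2^{k+1}B$, where $B\ge1$ and $B^{-2}\le\delta$. Let $\varphi(t)=(\sin t/t)^2$. Then

$$
|\varphi(t-\mu_k)|\le4^{-k}B^{-2}\qquad\text{for }t\notin Q_k.\tag{21}
$$

In case 2), take intervals of length $\tau_0$ on which the graph is constant and not rooted. Let $\varphi$ be smooth and supported in $(-\tau_0/2,\tau_0/2)$. The left-hand side of (21) is then zero.

For signs $\epsilon_k\in\{-1,1\}$, set

$$
y_0(t)=\sum_{k\ge1}\epsilon_k\varphi(t-\mu_k),\qquad
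n_j(t)=-\bar a_{j0}(t)\sum_{k:\,a_k>t}\epsilon_k\varphi(t-\mu_k).
$$

In case 2), the noise is zero and each derivative of $y_0$ is bounded. In case 1), (21) gives $|n_j|\le\delta$. The partial sums of $y_0$ are then entire functions of exponential type $2$, bounded by $4/3$ on $\mathbb R$. By Bernstein's inequality [20, Theorem 11.1.2], their $n$th derivatives are bounded by $2^n\cdot4/3$. These bounds pass to the limit, so $y_0\in\mathcal S(2,0)$.

On $[0,a_k)$, the signals $\bar a_{j0}y_0+n_j$ depend only on $\epsilon_1,\dots,\epsilon_{k-1}$. On $Q_k$, we have $n_j=0$ for $j\in U_k$. Fix $i\in U_k$. By admissibility, $y_i(\mu_k)$ depends only on $\epsilon_1,\dots,\epsilon_{k-1}$. Choose the signs inductively so that $\epsilon_ky_i(\mu_k)\le0$. Then

$$
|y_i(\mu_k)-y_0(\mu_k)|\ge1-\sum_{l\ne k}|\varphi(\mu_k-\mu_l)|\ge\tfrac23
$$

for every $k$. $\square$

**Remark 4.1.** Theorem 4.1 covers the leaders and networks of [5]. It removes the leader's matrix, the disturbance model, the known regressors and all exchanged variables. In contrast to [8]–[11], it uses no parametric form of the leader. In contrast to the output-based designs of [6] and [7], it allows directed switching networks. It does not cover the exponentially unstable leaders of [7].

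**Remark 4.2.** The generality has a price. The gains in (17) grow without bound, and each update is an infinite-dimensional nonconvex minimization. The numbers $\beta_m$ come from a compactness argument, so the function $\psi$ of tuning (E) and the error bound $\gamma$ are not explicit. Tuning (R) does not use these numbers and already gives exact asymptotic tracking of bounded signals when $\delta=0$. Some departure from the usual controller form is unavoidable. Appendix B shows that no time-invariant, locally Lipschitz law of finite order with bounded states can track even all periodic trigonometric polynomials over a simple jointly connected network.

## V. An Example

Consider four van der Pol followers of the type used in [5]:

$$
\dot x_{1i}=x_{2i},\qquad
\dot x_{2i}=-\theta_{1i}x_{1i}+\theta_{2i}x_{2i}(1-x_{1i}^2)+d_i(t)+u_i,\qquad
y_i=x_{1i}+\omega_i(t).
$$

The parameters are unknown, and each $d_i$ is an unknown bounded measurable function. Each $\omega_i$ is an unknown constant plus an unknown finite sum of sinusoids. Let $y_0=v_1$, where $v$ solves the Lorenz system

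$$
\dot v_1=10(v_2-v_1),\qquad\dot v_2=v_1(28-v_3)-v_2,\qquad\dot v_3=v_1v_2-\tfrac83v_3.
$$

All its solutions are bounded for $t\ge0$. By Remark 2.1, Assumption 2.1 holds with $q=0$.

The network has period $T_0$ and spends a quarter of each period in each of the edge sets

$$
\{(0,1)\},\qquad\{(1,2),(4,2)\},\qquad\{(2,3)\},\qquad\{(3,4)\},
$$

with all weights equal to $1/2$. No graph is rooted, and nobody observes the leader for three quarters of each period. Followers $2$, $3$ and $4$ form a directed cycle, and follower $2$ never observes its two neighbors separately. Assumption 2.2 holds with $T=T_0$ and $\tau=T_0/4$.

By Theorem 4.1, with exact measurements and tuning (E), both $y_i-y_0$ and $\dot y_i-\dot y_0$ converge to zero exponentially. This holds for every $T_0$, although the leader is chaotic and the law contains no information about it. With tuning (R), the inputs are bounded and the steady-state error tends to zero with the noise bound. These conclusions follow from the theorem, and no numerical simulation is reported.

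## VI. Conclusion

For leaders and output disturbances that are uniformly analytic and of at most polynomial growth, we have shown that leader-following consensus of the followers (1) requires neither a model of the leader nor communication. Each follower needs its own state and one summed relative output, on any jointly connected directed network with finitely many graphs. For bounded signals and networks with a dwell time, joint connectivity is also necessary for tracking that is robust to noise. Explicit error bounds, efficient implementations and exponentially growing leaders remain to be studied.

## Appendix

### A. Proof of Lemma 3.3

*Proof:* Let $L=N(T+\bar h)+\bar h$ and $\ell=\lfloor L/\underline h\rfloor+2$. An interval of length at most $L$ meets at most $\ell$ windows of each follower. Let $a_*$ be the smallest positive weight, and put

$$
c=2^{-\ell}\min\Big\{1,\frac{a_*\tau}{2\ell\bar h}\Big\}.
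$$

Let $\Theta(t)$ be the maximum of all $v_j$ on $[\max\{0,t-\bar h\},t]$.

Let $\bar v_j$ equal $1$ until the first update of follower $j$ after $t'$, and then obey (10) with equality and $\varepsilon=0$. Every window that ends after $t'$ starts after $t'-\bar h$. Induction over the updates in chronological order therefore gives

$$
v_j(t)\le\Theta(t')\,\bar v_j(t)+N\ell\varepsilon,\qquad t'\le t\le\min\{t'+L,t''\}.\tag{22}
$$

Put $p_j=1-\bar v_j\in[0,1]$ for $j\ge1$, and $p_0=1$. At every update after $t'$,

$$
p_i^{k+1}=\frac1{|I_k^i|}\int_{I_k^i}\sum_{j=0}^Nw_{ij}(t)p_j(t)\,dt\ge\tfrac12p_i^k.\tag{23}
$$

We claim that, for $n=0,\dots,N$, there is a set $W_n$ of $n+1$ nodes, containing $0$, such that $p_j\ge c^n$ on $[t'+n(T+\bar h),t'+L]$ for all $j\in W_n$.

Take $W_0=\{0\}$. Given $W_n$ with $n<N$, apply Assumption 2.2 to the interval of length $T$ starting at $t'+n(T+\bar h)$. Some edge $(j,i)$ with $j\in W_n$ and $i\notin W_n$ is present there for at least $\tau$. At least $\tau/\ell$ of this time lies in one window $I_k^i$, which ends no later than $t'+(n+1)(T+\bar h)$. By (23),

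$$
p_i^{k+1}\ge\frac{a_*\tau}{2\ell\bar h}\,c^n.
$$

Up to time $t'+L$, at most $\ell$ further updates occur, and each retains at least half of this value. So $W_{n+1}=W_n\cup\{i\}$ has the required property.

Thus $\bar v_j\le1-c^N$ on $[t'+L-\bar h,t'+L]$ for all $j$. If $t'+L\le t''$, then (22) gives

$$
\Theta(t'+L)\le(1-c^N)\,\Theta(t')+N\ell\varepsilon.
$$

Iterating this inequality, and using (22) on the last incomplete interval, proves the lemma. $\square$

### B. Laws of Finite Order

The following argument is a form of the internal model principle [21]. Let one follower $\dot y=u$ measure $z=0$ during the first half of each unit interval and $z=y_0-y$ during the second half. Consider a locally Lipschitz law

$$
u=k(y,\zeta,z),\qquad\dot\zeta=l(y,\zeta,z),\qquad\zeta\in\mathbb R^d.
$$

Suppose that, for every trigonometric polynomial $y_0$ of period $1$, the closed loop has a bounded solution with $y-y_0\to0$.

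Take a limit point of the states $(y,\zeta)$ at integer times. The solution with $z=0$ from this point exists on $[0,1/2]$, being a uniform limit of bounded solutions, and its output equals $y_0$ there.

Now fix $d+2$ distinct instants in $[0,1/2]$. Map each initial state of the system with $z=0$ to its outputs at these instants. This map is locally Lipschitz on the open set of initial states whose solutions exist on $[0,1/2]$. By trigonometric interpolation and the preceding paragraph, it is onto $\mathbb R^{d+2}$. But a locally Lipschitz image of a subset of $\mathbb R^{d+1}$ has measure zero in $\mathbb R^{d+2}$. Hence no such law exists.
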